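# Nearest Neighbor Estimates of Entropy for Circular Distributions in Finite and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The configurational entropy of a large molecule involves a great many circular variables. We study the $k$th nearest neighbor (NN) entropy estimators of Misra, Singh and Hnizdo, allowing the two circular distances to carry any positive summable weights and the number of variables to be finite or infinite. For fixed $k$ and every density of finite entropy with respect to the uniform distribution, the estimators are shown to be asymptotically unbiased and consistent, both almost surely and in mean. The bias and the mean absolute error are bounded in terms of an $L^1$ modulus and the upper tail of the density, with constants that depend on neither the dimension nor the weights. Among translation invariant metrics that generate the topology of the torus and have spheres of zero volume, we characterize those for which the estimator is asymptotically unbiased, or consistent, for all densities of finite entropy.

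**Keywords:** circular random variables; entropy; nearest neighbor; infinite-dimensional torus; strong consistency; reverse hypercontractivity

## 1. Introduction

The conformation of a flexible molecule is described largely by its dihedral angles, and the entropy of their joint distribution contributes to its free energy. A macromolecule has very many such angles. One would therefore like to know which properties of an entropy estimator hold regardless of the number of variables.

Kozachenko and Leonenko [1] introduced NN estimates of entropy in Euclidean space. Misra, Singh and Hnizdo [2] constructed $k$th NN estimates for $m$ circular variables from the exact volumes of balls in two circular distances $d$. Their main result (Theorem 2.1 of [2] and its corollary) gives asymptotic unbiasedness for fixed $m$ and $k$ provided that, for some $\epsilon>0$,

$$E|\ln f(\Theta_1)|^{1+\epsilon}<\infty\quad\text{and}\quad E|\ln d(\Theta_1,\Theta_2)|^{1+\epsilon}<\infty \tag{1}$$

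where $\Theta_1,\Theta_2$ are independent with density $f$. For consistency they assumed (1) with exponent $2+\epsilon$.

Bulinski and Dimitrov [3] gave other integral conditions in $\mathbb R^m$. Delattre and Fournier [4] and Berrett *et al.* [5] obtained bias expansions and normal limits for regular densities. The sharpest consistency result that we know is due to Devroye and Györfi [6]. For $k=1$ and a density of finite entropy on $\mathbb R^m$, they proved almost sure consistency when the support is bounded, and showed that consistency in mean is equivalent to $E\ln^+\|X\|<\infty$. On the $m$-dimensional torus, Jiao *et al.* [7] bounded the root mean squared error for Hölder densities of order $s\le2$ by a multiple, depending on $m$, of $n^{-s/(s+m)}\ln n+n^{-1/2}$. Singh and Póczos [8] considered metric spaces in which the volume of a small ball is proportional to a fixed power of its radius.

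All these results are finite-dimensional. In particular, the proofs in [6,7] use maximal inequalities and a bound on the number of points that can share a nearest neighbor, and the constants in both depend on $m$. On the infinite-dimensional torus, no metric generating the topology even admits a doubling measure [9].

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\theta|\in[0,\pi]$ be the arc distance from $\theta$ to $0$. For $m\in\{1,2,\ldots,\infty\}$, let $\lambda$ be the uniform probability measure on $\mathbb T^m$. We consider distributions $\mu$ that have a density $f$ with respect to $\lambda$, and put

$$H(f)=-\int f\ln f\,d\lambda$$

For finite $m$, the usual differential entropy is $H(f)+m\ln2\pi$. Given weights $a_i>0$ with $\sum a_i<\infty$, the *weighted circular distances* are

$$d_j(x,y)=\Big(\sum_{i=1}^m a_i\,c_j(|x_i-y_i|)\Big)^{1/2},\qquad c_1(t)=t^2,\quad c_2(t)=2(1-\cos t) \tag{2}$$

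Finite $m$ and unit weights give the distances of [2].

In Section 2 we prove that, for these distances, every $m\le\infty$ and every fixed $k$, finiteness of $H(f)$ alone implies asymptotic unbiasedness, almost sure consistency and consistency in mean. For fixed finite $m$ this removes (1), and is a circular counterpart of [6] for general $k$. The advance over [6,7] lies in the case $m=\infty$ and in error bounds whose constants do not involve the dimension. Both rest on an inequality for the overlap of a set with the balls centered in it, which is proved in the Appendix. In Section 3 we show that, for a general invariant distance, an inequality of this form is necessary as well as sufficient. Section 4 contains examples, including a distance for which the estimator fails.

## 2. Nearest Neighbor Estimates of Entropy Based on Weighted Circular Distances

Call a metric $d$ on $\mathbb T^m$ *admissible* if it is translation invariant, generates the product topology, and satisfies $\lambda\{x:d(x,0)=r\}=0$ for every $r$. The distances (2) are admissible; the last property follows by fixing all coordinates but the first. For an admissible $d$, define

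$$u(x,y)=\lambda\{z:d(z,0)\le d(x,y)\},\qquad N_v(x)=\{y:u(x,y)\le v\},\quad 0<v\le1$$

The function $u$ is symmetric, and $u(x,\cdot)$ is uniformly distributed on $[0,1]$ under $\lambda$. The set $N_v(x)$ is a closed ball of volume $v$. Its radius $r(v)$ is positive and tends to $0$ with $v$. For $g\in L^1(\lambda)$ write

$$g_v(x)=\frac1v\int_{N_v(x)}g\,d\lambda$$

Then $\int g_v\,d\lambda=\int g\,d\lambda$. Since translation is continuous in $L^1(\lambda)$,

$$\|g_v-g\|_1\to0\quad\text{as }v\to0 \tag{3}$$

We say that $d$ satisfies the *overlap inequality* with exponent $\kappa\ge1$ if

$$\int_A(1_A)_v\,d\lambda\ \ge\ \Big(\frac{\lambda(A)}2\Big)^{\kappa}\quad\text{for all Borel sets }A\text{ and all }v\in(0,1] \tag{4}$$

**Lemma 2.1.** There is an absolute constant $\kappa_0$ such that both distances (2) satisfy (4) with $\kappa=\kappa_0$, for every $m\le\infty$ and all positive summable weights.

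The proof is in the Appendix. The rest of this section uses only admissibility and (4), so we state the results in those terms. By Lemma 2.1 they all apply to the distances (2), with $\kappa=\kappa_0$. Throughout, $C$ denotes an absolute constant that may change from line to line.

Let $\Theta_1,\Theta_2,\ldots$ be independent with density $f$, and let $1\le k<n$. Let $V_i$ be the $k$th smallest of the numbers $u(\Theta_i,\Theta_j)$, $j\le n$, $j\ne i$. Thus $V_i$ is the volume of the $k$th NN ball of $\Theta_i$. With $\psi$ the digamma function, the estimator is

$$\hat H_{k,n}=\frac1n\sum_{i=1}^n\ln(nV_i)-\psi(k) \tag{5}$$

For the distances (2) with finite $m$ and unit weights, adding $m\ln 2\pi$ gives exactly the estimators (17) and (23) of [2].

Write $\Theta=\Theta_1$, $V=V_1$ and $U=\mu(N_V(\Theta))$. As in the Euclidean case [10], given $\Theta$ the variable $U$ is the $k$th smallest of $n-1$ independent uniform variables. It therefore has the beta distribution with parameters $k$ and $n-k$, and $E\ln U=\psi(k)-\psi(n)$. Put $Q(t)=\Pr(nU>t)$. For $0<t\le n$ we have

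$$\Pr(nV>t\mid\Theta=x)=Q\big(tf_{t/n}(x)\big)$$

and $Q(t)=\Pr(K<k)$, where $K$ is binomial with parameters $n-1$ and $t/n$. Moreover,

$$Q(t)\le \frac kt,\qquad 1-Q(t)\le t,\qquad t|Q'(t)|\le k,\qquad Q(t)\le2^ke^{-t/4} \tag{6}$$

These bounds follow, in order, from $E(nU)=k$, $EK\le t$, $t|Q'(t)|=k\Pr(K=k)$ and $Q(t)\le2^kE2^{-K}$.

**Lemma 2.2.** Let $d$ be admissible and let $t\ge1$. Then

$$\Pr(nV\le1/t)\le t^{-1/2}+\mu(f>t^{1/2}) \tag{7}$$

If (4) holds and $\alpha=1/(8\kappa)$, then also

$$\Pr(nV>t)\le(k+3)t^{-\alpha}+\mu(f>t^\alpha) \tag{8}$$

**Proof.** Let $v=1/(nt)$. A union bound gives

$$\Pr\big(V\le v,\ f(\Theta)\le t^{1/2}\big)\le t^{1/2}\,nv\int f_v\,d\lambda=t^{-1/2}$$

which proves (7).

For (8) we may assume $t<n$. Let $v=t/n$ and $A=\{f\ge t^{-1/4},\ f_v\le t^{-1/2}\}$. On $A$ we have $(1_A)_v\le t^{1/4}f_v\le t^{-1/4}$. Hence (4) gives $\lambda(A)\le2t^{-2\alpha}$, and so

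$$\mu(A)\le2t^{-\alpha}+\mu(f>t^\alpha)$$

Also $\mu(f<t^{-1/4})\le t^{-1/4}$. At every remaining point $f_v>t^{-1/2}$, and there $Q(tf_v)\le kt^{-1/2}$. Adding the three contributions gives (8). ∎

The error bounds are expressed through any number $\delta$ such that

$$\frac1n\le\delta\le\frac12\qquad\text{and}\qquad\|f_v-f\|_1\le\delta\ \text{ for all }\ 0<v\le\frac1{n\delta} \tag{9}$$

and through the quantity

$$R_f(\delta)=\delta\ln\frac1\delta+\int f\ln^+(\delta f)\,d\lambda$$

**Theorem 2.1.** Suppose that $d$ is admissible and satisfies (4), that $H(f)$ is finite, and that $\delta$ satisfies (9). Then, for $1\le k<n$,

$$\big|E\hat H_{k,n}-H(f)\big|\le Ck\kappa\,R_f(\delta) \tag{10}$$

**Proof.** Put $Y_i=\ln(nf(\Theta_i)V_i)$ and $\Delta=E|Y_1-\ln(nU)|$. The bias equals $EY_1-\psi(k)$, and

$$0\le E\ln(nU)-\psi(k)=\ln n-\psi(n)\le1/n\le\delta$$

Since $\delta\le R_f(\delta)/\ln2$, it is enough to prove that

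$$\Delta\le Ck\kappa\,R_f(\delta) \tag{11}$$

Let $p(t)$ be the probability that exactly one of $nV$ and $nU/f(\Theta)$ exceeds $t$. Then $\Delta=\int_0^\infty p(t)\,dt/t$.

First let $t\le1/\delta$ and $v=t/n$. Given $\Theta=x$, the events $\{nV>t\}$ and $\{nU>tf_v(x)\}$ agree almost surely. Therefore

$$p(t)=\int f\,|Q(tf_v)-Q(tf)|\,d\lambda\le2k\|f_v-f\|_1\le2k\delta$$

Indeed, where $f_v\ge f/2>0$, the integrand is at most $kf|\ln(f_v/f)|\le2k|f_v-f|$ by (6). Elsewhere it is at most $f\le2|f_v-f|$.

Next, by (6), $\Pr(nU/f(\Theta)>t)=\int fQ(tf)\,d\lambda\le k/t$ for all $t>0$. So for $t>1/\delta$,

$$p(t)\le\Pr(nV>1/\delta)+k\delta\le p(1/\delta)+2k\delta\le4k\delta$$

Thus $p(t)\le4k\delta$ for every $t$. In addition, (6) and Lemma 2.2 give

$$p(t)\le\begin{cases}2t^{1/2}+2\mu(f>t^{-1/2}),&t\le1\\ (2k+3)t^{-\alpha}+\mu(f>t^\alpha),&t\ge1\end{cases}$$

Use these two bounds for $t<\delta^2$ and $t>\delta^{-1/\alpha}$, respectively, and the bound $4k\delta$ in between. With $I=\int f\ln^+(\delta f)\,d\lambda$, integration yields

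$$\Delta\le4\delta+4I+4k\Big(2+\frac1\alpha\Big)\delta\ln\frac1\delta+\frac{(2k+3)\delta+I}{\alpha}$$

This proves (11). ∎

**Corollary 2.1.** For either distance (2), every $m\le\infty$ and every fixed $k$, the estimator $\hat H_{k,n}$ is asymptotically unbiased whenever $H(f)$ is finite. The same holds for every admissible distance satisfying (4).

**Proof.** By (3), each fixed $\delta\in(0,1/2]$ satisfies (9) for all large $n$. By dominated convergence, $R_f(\delta)\to0$ as $\delta\to0$. ∎

For consistency we need a concentration bound. Fourth moments and the Borel–Cantelli lemma were used for this purpose in [6]. Here the deterministic bound on the number of points sharing a neighbor is replaced by a binomial bound.

**Lemma 2.3.** Let $d$ be admissible, and let $\rho\ge0$ and $g$ be measurable functions with $|g|\le\ell$. Put

$$G_i=g\big(\Theta_i,\min\{V_i,\rho(\Theta_i)\}\big),\qquad q=\sup_y\mu\{x:u(x,y)<\rho(x)\}$$

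Then the average $\bar G$ of $G_1,\ldots,G_n$ satisfies $\|\bar G-E\bar G\|_4\le C\ell(1+nq)/\sqrt n$.

**Proof.** Replace $\Theta_j$ by an independent copy $\Theta_j'$. For $i\ne j$, the value $G_i$ can change only if $u(\Theta_i,\Theta_j)<\rho(\Theta_i)$ or $u(\Theta_i,\Theta_j')<\rho(\Theta_i)$. Given $\Theta_j$ and $\Theta_j'$, the number of indices of each kind is binomial with mean at most $nq$. Hence the change in $\bar G$ has $L^4$ norm at most $C\ell(1+nq)/n$.

The $j$th Doob martingale difference $D_j$ of $\bar G$ is a conditional expectation of this change, so it obeys the same bound. The inequalities of Burkholder and Minkowski give $\|\sum D_j\|_4\le C(\sum\|D_j\|_4^2)^{1/2}$, and the lemma follows. ∎

We shall twice use the elementary bound

$$\int_0^1\min\{M,a/t\}\,dt\le a\big(1+\ln^+(M/a)\big),\qquad a,M>0 \tag{12}$$

**Theorem 2.2.** Under the assumptions of Theorem 2.1,

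$$E\big|\hat H_{k,n}-H(f)\big|\le Ck\Big(\kappa R_f(\delta)+\frac{(\ln n)^3}{\sqrt n}\Big) \tag{13}$$

**Proof.** With $\bar Y$ the average of the $Y_i$,

$$\hat H_{k,n}-H(f)=\big[\bar Y-\psi(k)\big]-\Big[\frac1n\sum_{i=1}^n\ln f(\Theta_i)+H(f)\Big]$$

In the second bracket, clip $\ln f$ to $[-2\ln n,2\ln n]$. Since $\mu(f<t)\le t$ and $\delta\ge1/n$, the mean clipping error is at most $R_f(\delta)+n^{-2}$. The second bracket therefore has mean absolute value at most $2R_f(\delta)+2n^{-2}+2n^{-1/2}\ln n$.

For the first bracket, put $b=4(k+\ln n)$ and $J=[-\ln n,\ln b]$. Let $G_i$ be $Y_i$ clipped to $J$ if $f(\Theta_i)\le n^2$, and let $G_i=0$ otherwise. As $b\le8n$, we have $|G_i|\le4\ln n$. By (6),

$$E\,\mathrm{dist}(\ln(nU),J)\le\int_0^{1/n}dt+\int_b^\infty2^ke^{-t/4}\frac{dt}t\le\frac2n$$

Also $\mu(f>n^2)\ln n\le R_f(\delta)$. Consequently

$$E|Y_1-G_1|\le\Delta+2/n+4R_f(\delta)$$

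Lemma 2.3 applies with $\rho=b/(nf)$ on $\{0<f\le n^2\}$ and $\rho=0$ elsewhere. If $u(x,y)<\rho(x)$, then $f(x)\le\min\{n^2,b/(nu(x,y))\}$. Since $u(\cdot,y)$ is uniform under $\lambda$, (12) gives

$$nq\le b(1+3\ln n)\le Ck(\ln n)^2$$

Hence $E|\bar G-E\bar G|\le Ck(\ln n)^3/\sqrt n$. Finally,

$$E|\bar Y-\psi(k)|\le|EY_1-\psi(k)|+2E|Y_1-G_1|+E|\bar G-E\bar G|$$

and (10) and (11) complete the proof. ∎

**Theorem 2.3.** Let $m\le\infty$, and let $d$ be one of the distances (2) or any other admissible distance satisfying (4). If $H(f)$ is finite and $k$ is fixed, then

$$\hat H_{k,n}\to H(f)\quad\text{almost surely and in }L^1$$

If $\int f|\ln f|^p\,d\lambda<\infty$ for some $p>1$, the convergence also holds in $L^p$.

**Proof.** Put $Z_i=\ln(nV_i)$, so that $Z_i\le\ln n$. By Lemma 2.2, for all $y\ge0$ and $n>k$,

$$\Pr(|Z_1|>y)\le(k+4)e^{-\alpha y}+2\mu(\ln f>\alpha y)$$

So if $p\ge1$ and $\int f|\ln f|^p\,d\lambda<\infty$, the variables $|Z_1|^p$ are uniformly integrable in $n$. By convexity, so are the variables $|\hat H_{k,n}|^p$. It remains to prove almost sure convergence.

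Let $t_n=n^{1/20}$, and let $\rho=t_n/n$ on $\{f\le t_n\}$ and $\rho=0$ elsewhere. Define

$$G_i^\pm=\begin{cases}\max\{Z_i,-4\ln n\},&\text{if }V_i<\rho(\Theta_i)\\ \pm4\ln n,&\text{otherwise}\end{cases}$$

Then

$$G_i^--\ln^+\frac1{n^5V_i}\ \le\ Z_i\ \le\ G_i^+ \tag{14}$$

In Lemma 2.3 we now have $nq\le t_n^2$, so $E|\bar G^\pm-E\bar G^\pm|^4\le Cn^{-8/5}(\ln n)^4$. This is summable, and hence $\bar G^\pm-E\bar G^\pm\to0$ almost surely.

Let $M=\max\{|Z_1|,\ln^+f(\Theta)\}$. If $G_1^\pm\ne Z_1$, then $M\ge(\ln n)/20$ and $|G_1^\pm-Z_1|\le81M$. Uniform integrability gives $E|G_1^\pm-Z_1|\to0$. Together with Corollary 2.1, this shows that $\bar G^\pm\to H(f)+\psi(k)$ almost surely.

To handle the remaining term in (14), put $F=\max\{f,1\}$ and $a=n^{-4}$. By symmetry and (12),

$$\begin{aligned}\Pr\Big(u(\Theta_1,\Theta_2)<\frac a{F(\Theta_1)}\Big)&\le2\iint f(x)f(y)\,1\Big\{F(x)\le F(y),\ F(x)<\frac a{u(x,y)}\Big\}\,d\lambda(x)\,d\lambda(y)\\&\le2a\int f\,\big(1+\ln(F/a)\big)\,d\lambda=O(n^{-4}\ln n)\end{aligned}$$

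Take a union bound over the pairs of indices and apply the Borel–Cantelli lemma. Almost surely, for all large $n$, we have $V_i\ge n^{-4}/F(\Theta_i)$ for every $i\le n$. For such $n$,

$$\frac1n\sum_{i=1}^n\ln^+\frac1{n^5V_i}\le\frac1n\sum_{i=1}^n\ln^+\frac{f(\Theta_i)}n$$

By the strong law of large numbers, the upper limit of the right side is at most $\int f\ln^+(f/j)\,d\lambda$ for every integer $j\ge1$. It is therefore zero, and the theorem follows from (14). ∎

**Remark 2.1.** (i) With $p=2$, the variance tends to zero under the single condition $\int f\ln^2f\,d\lambda<\infty$. This contains Theorems 2.2 and 3.2 of [2].

(ii) For the distances (2) and fixed $k$, the dimension, the weights and the density may all vary with $n$. By (13), $E|\hat H_{k,n}-H(f_n)|\to0$ provided that

$$\lim_{\delta\to0}\sup_n\int f_n\ln^+(\delta f_n)\,d\lambda=0\quad\text{and}\quad\lim_{n\to\infty}\sup_{v\le t/n}\|(f_n)_v-f_n\|_1=0\ \text{ for each }t>0$$

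(iii) The dimension still affects the rate of convergence, but it enters (10) and (13) only through the choice of $\delta$ in (9). We have not tried to optimize $\kappa_0$ or the logarithmic factors.

## 3. Nearest Neighbor Estimates of Entropy Based on a General Invariant Distance

The estimator (5) is defined for every admissible distance. The next theorem shows that the overlap inequality is exactly what is required for it to succeed.

**Theorem 3.1.** Let $m\le\infty$, let $d$ be admissible and let $k$ be fixed. The following are equivalent.

(a) The overlap inequality (4) holds for some finite $\kappa$.

(b) $E\hat H_{k,n}\to H(f)$ for every density of finite entropy.

(c) $\hat H_{k,n}\to H(f)$ in probability for every density of finite entropy.

(d) $\hat H_{k,n}\to H(f)$ almost surely and in $L^1$ for every density of finite entropy.

If (a) fails, there is a density of finite entropy for which, along a subsequence, $E\hat H_{k,n}\to+\infty$ and $\hat H_{k,n}\to+\infty$ in probability.

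**Proof.** By Theorem 2.3, (a) implies (d), and (d) implies (b) and (c). It is enough to prove the last assertion, so suppose that (a) fails.

Given $v_0>0$, partition $\mathbb T^m$ into finitely many, say $K$, Borel sets of diameter at most $r(v_0)$. For $v\ge v_0$, the Cauchy–Schwarz inequality shows that the left side of (4) is at least $\lambda(A)^2/K$. Thus, for large $\kappa$, every violation of (4) has $v<v_0$.

Choose pairwise disjoint open balls of radii $2r_j>0$, $j=1,2,\ldots$. Let $O_j$ be the concentric open balls of radii $r_j$, and put $q_j=\lambda(O_j)>0$. By the preceding paragraph, we can choose $A_j$ and $v_j$ with $r(v_j)<r_j$ that violate (4) for an exponent

$$\kappa_j\ge1+(2\cdot4^j+1)\big(1+\log_2(1/q_j)\big)$$

Put $L_j=\ln(2/\lambda(A_j))$, $l_j=L_j+\ln(1/q_j)$ and $M_j=4^jl_j$. Since $L_j\ge\ln2$, we have $(\kappa_j-1)L_j\ge2M_j+l_j$.

By Markov's inequality, $(1_{A_j})_{v_j}\le e^{-(\kappa_j-1)L_j}$ on a subset of $A_j$ of measure at least $\lambda(A_j)/2$. By Fubini's theorem, some translate of this subset meets $O_j$ in a set $E_j$ with

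$$\lambda(E_j)\ge e^{-l_j},\qquad(1_{E_j})_{v_j}\le e^{-2M_j-l_j}\ \text{ on }E_j$$

Let $p_j=c\,2^{-j}/l_j$, with $c>0$ chosen so that $\sum p_j=1$, and define

$$f=\sum_jp_j\,\frac{1_{E_j}}{\lambda(E_j)}$$

Then $\int f\ln^+f\,d\lambda\le\sum p_jl_j=c$, so $H(f)$ is finite. For $x\in E_j$, the ball $N_{v_j}(x)$ meets no other $E_i$. Hence $\mu(N_{v_j}(x))\le p_jv_je^{-2M_j}$.

Take $n=n_j=\lceil e^{M_j}/(p_jv_j)\rceil$. Then $n_jp_j\to\infty$, and

$$\Pr(V\le v_j\mid\Theta\in E_j)\le2e^{-M_j}\to0$$

By Chebyshev's inequality, with probability tending to one at least $3n_jp_j/4$ sample points fall in $E_j$. By Markov's inequality, with probability tending to one at most $n_jp_j/4$ of them have $V_i\le v_j$. On both events,

$$\frac1{n_j}\sum_{i=1}^{n_j}\ln^+(n_jV_i)\ge\frac{p_jM_j}2=c\,2^{j-1}\to\infty$$

On the other hand, (7) gives $E\ln^+(1/(nV))\le2+2c$ for every $n$. The average of the negative parts in (5) is therefore bounded in mean, and the assertion follows. ∎

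## 4. Examples

**Example 4.1 (growing dimension).** Take $m$ finite, either distance (2) with unit weights, and a continuously differentiable $f$. Put $\Gamma=\int|\nabla f|\,d\lambda$.

The ball $N_v(0)$, of radius $r$, contains the cube $[-r/\sqrt m,r/\sqrt m]^m$. Hence $r/\sqrt m\le\pi v^{1/m}$. A uniform point $W\in[-\pi,\pi]^m$ of this ball has Euclidean length at most $\pi r/2$, and its law is invariant under sign changes and permutations of the coordinates. Therefore

$$\|f_v-f\|_1\le\int E|\nabla f\cdot W|\,d\lambda\le\Gamma\,(EW_1^2)^{1/2}\le5\Gamma v^{1/m}$$

Let $\delta=(1+5\Gamma)n^{-1/(m+1)}$. If $\delta\le1/2$ and $f\le1/\delta$, then (9) holds and

$$E|\hat H_{k,n}-H(f)|\le Ck\Big(\delta\ln\frac1\delta+\frac{(\ln n)^3}{\sqrt n}\Big)$$

with $C$ absolute. For fixed $k$ and $m=o(\ln n)$, the estimator is thus consistent uniformly over densities for which $\Gamma$ and $\sup f$ are bounded by a given number.

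For fixed $m$ and a Hölder density of order $s\le2$, we have $\|f_v-f\|_1=O(v^{s/m})$. Then (10) recovers the bias bound $O(n^{-s/(s+m)}\ln n)$ of [7].

**Example 4.2 (an infinite chain of angles).** Let $\sum b_i^2<\infty$, let $I_0$ be the modified Bessel function, and put

$$f(\theta)=\prod_{i=1}^\infty\frac{\exp\{b_i\cos(\theta_i-\theta_{i+1})\}}{I_0(b_i)}$$

Under $\lambda$ the differences $\theta_i-\theta_{i+1}$ are independent and uniform. The partial products thus form a martingale with second moments at most $\prod I_0(2b_i)\le\exp\sum b_i^2$. So $f$ is a square integrable density on $\mathbb T^\infty$. For the distances (2) and fixed $k$, Theorem 2.3 gives $\hat H_{k,n}\to H(f)$ almost surely and in $L^p$ for every finite $p$.

**Example 4.3 (a distance for which the estimator fails).** On $\mathbb T^\infty$ let

$$d(x,y)=\max_{j\ge1}2^{-j}\rho_j(x_j-y_j),\qquad\rho_j(\theta)=\min\{j|\theta|,\ 2-|\theta|/\pi\}$$

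Each $\rho_j$ is subadditive, because $2-|\theta|/\pi$ takes values in $[1,2]$ and has Lipschitz constant less than $j$. The level sets of $\rho_j$ are finite, so $d$ is admissible.

The ball of radius $3\cdot2^{-j-1}$ about $0$ is a product set whose $j$th factor is $\{|\theta|\le3/(2j)\}\cup\{|\theta|\ge\pi/2\}$. Let $v$ be its volume and let $A=\{x:|x_j|<\pi/4\}$. Then $\lambda(A)=1/4$, while $(1_A)_v\le1/j$ on $A$. Thus (4) fails for every $\kappa$. By Theorem 3.1, for some density of finite entropy the estimator is neither asymptotically unbiased nor consistent.

## Appendix

This appendix proves Lemma 2.1. For product distributions on finite alphabets, polynomial bounds resembling (4) were given by Hązła *et al.* [11]. The uniform distribution on a ball is not a product, and the difficulty is to pass from a product to the ball without losing a factor that grows with the dimension.

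Our tool is Borell's reverse hypercontractive inequality [12,13], whose inductive proof also works when the noise comes from a source of the kind studied by Santha and Vazirani [14]. Reverse hypercontractivity was used to count pairs at a prescribed distance in the density Frankl–Rödl theorems of [15,16].

Until the last step, $m$ is finite. Fix a Borel set $A$ with $\varepsilon=\lambda(A)>0$. Vectors are multiplied coordinatewise. Let $X\sim\lambda$, let $\xi$ be an independent uniform element of $\{-1,1\}^m$, and put

$$\varphi(w)=\Pr(X\in A,\ X+\xi w\in A),\qquad w\in[0,\pi]^m$$

Call a random vector $\omega\in\{-1,1\}^m$ *balanced* if $\Pr(\omega_i=1\mid\omega_1,\ldots,\omega_{i-1})\in[1/4,3/4]$ for every $i$. Given $w^+,w^-\in[0,\pi]^m$ and $\sigma\in\{-1,1\}^m$, let $w^\sigma$ have $i$th coordinate $w_i^+$ or $w_i^-$ according to the sign of $\sigma_i$.

**Lemma A.1.** If $\omega$ is balanced, then $E\varphi(w^\omega)\ge\varphi(w^+)^4$.

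**Proof.** Take $\omega$ independent of $\xi$. We first show that, for real functions $g,h$ on $\{-1,1\}^m$,

$$E\big[g(\xi)^2h(\xi\omega)^2\big]\ge(Eg(\xi))^2(Eh(\xi))^2 \tag{15}$$

Condition on the first $m-1$ coordinates of $\xi$ and $\omega$, and write $g(\xi)=g_0+g_1\xi_m$ and $h(\xi\omega)=h_0+h_1\xi_m\omega_m$. The conditional mean $\varrho$ of $\omega_m$ satisfies $|\varrho|\le1/2$. The conditional expectation of the product in (15) is therefore

$$(g_0^2+g_1^2)(h_0^2+h_1^2)+4\varrho\,g_0g_1h_0h_1\ge g_0^2h_0^2$$

Since $g_0$ and $h_0$ are the averages of $g$ and $h$ over their last argument, (15) follows by induction.

Now let $p=(w^-+w^+)/2$ and $p'=(w^--w^+)/2$, so that $p-\sigma p'=w^\sigma$. For $z\in\mathbb T^m$ define

$$g_z(\xi)=1_A(z+\xi p),\qquad h_z(\xi)=1_A(z+\xi p'),\qquad\gamma(z)=Eg_z(\xi)\,Eh_z(\xi)$$

By translation invariance, for every $\sigma$,

$$\varphi(w^\sigma)=\int E\big[g_z(\xi)h_z(\xi\sigma)\big]\,d\lambda(z)$$

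The Cauchy–Schwarz inequality gives $\varphi(w^+)\le\int\gamma^{1/2}d\lambda$, while (15) gives $E\varphi(w^\omega)\ge\int\gamma^2d\lambda$. Jensen's inequality completes the proof. ∎

**Lemma A.2.** If $W$ has independent coordinates with nonincreasing densities on $[0,\pi]$, then $E\varphi(W)\ge\varepsilon^8$.

**Proof.** A nonincreasing density is a mixture of uniform densities on intervals $[0,\ell]$. We may therefore assume that $W$ is uniform on a box $\prod[0,\ell_i]$. Let $W'$ be an independent copy, and put $w_i^+=|W_i-W_i'|$ and $w_i^-=\ell_i-w_i^+$. By symmetry,

$$E\varphi(w^+)=\Pr(X\in A,\ X+W-W'\in A)=\int\Pr(z+W\in A)^2\,d\lambda(z)\ge\varepsilon^2$$

The densities of $w_i^+$ and $w_i^-$ are $2(\ell_i-t)/\ell_i^2$ and $2t/\ell_i^2$, and their average is uniform. So for independent uniform signs $\omega$, the vector $w^\omega$ has the law of $W$. Lemma A.1 and Jensen's inequality give $E\varphi(W)\ge E[\varphi(w^+)^4]\ge\varepsilon^8$. ∎

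We use the Berry–Esseen theorem in the following form. If a sum of independent variables $X_i$ has variance $\varsigma^2$, its distribution function differs from the normal one with the same mean and variance by at most $\varsigma^{-3}\sum E|X_i-EX_i|^3$. The next lemma combines this with the usual exponential change of measure.

**Lemma A.3.** Let $|y_i|\le1$, $B=(\sum y_i^2)^{1/2}\ge21$ and $|t|\le B^2/2$. Then

$$E\,e^{-|\xi\cdot y-t|}\ge e^{-24}B^{-1}e^{-2t^2/B^2}$$

**Proof.** By symmetry, assume $t\ge0$. Tilt the law of $\xi$ by $e^{\vartheta\,\xi\cdot y}$, where $0\le\vartheta\le1$. The tilted mean of $\xi\cdot y$ is $\sum y_i\tanh(\vartheta y_i)\ge\vartheta B^2/2$, so it equals $t$ for some $\vartheta\le2t/B^2$. The tilted variance $\varsigma^2=\sum y_i^2/\cosh^2(\vartheta y_i)$ lies in $[B^2/3,B^2]$, and in particular $\varsigma\ge12$.

The Berry–Esseen error is at most $2/\varsigma$, and the standard normal density exceeds $0.24$ on $[-1,1]$. The event $|\xi\cdot y-t|\le12$ therefore has tilted probability at least $(24\cdot0.24-4)/\varsigma\ge1/B$. Since $Ee^{\vartheta\,\xi\cdot y}\ge1$, its original probability is at least $e^{-\vartheta t-12}/B$. On this event $e^{-|\xi\cdot y-t|}\ge e^{-12}$, and the lemma follows. ∎

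**Proof of Lemma 2.1.** Let $c$ be $c_1$ or $c_2$. It is increasing on $[0,\pi]$, and $4t^2/\pi^2\le c(t)\le t^2$ there. Put $S(w)=\sum a_ic(w_i)$ and $L=\ln(2/\varepsilon)\ge\ln2$. For $\beta\ge0$, let $P_\beta$ be the law on $[0,\pi]^m$ with density proportional to $e^{-\beta S}$. For the ball of squared radius $s>0$, the left side of (4) is

$$\Phi=E_0[\varphi(W)\mid S(W)\le s]$$

We must show that $\Phi\ge e^{-CL}$ for every $s>0$.

*Step 1: change of measure.* Let $\eta=\varepsilon^8/6$, and note that $\eta\ge4e^{-8L}$. If $P_0(S>s)\le\eta$, then Lemma A.2 gives $\Phi\ge\varepsilon^8-\eta$, which suffices.

Otherwise, $P_\beta(S>s)$ is continuous in $\beta$ and tends to zero, so we can choose $\beta>0$ with $P_\beta(S>s)=\eta$. From now on $W\sim P_\beta$ and $T=\beta(S(W)-s)$. Then

$$\Phi=\frac{E[\varphi(W)e^T;\,T\le0]}{E[e^T;\,T\le0]},\qquad E\varphi(W)\ge\varepsilon^8,\qquad\Pr(T>0)=\eta \tag{16}$$

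where the middle inequality is Lemma A.2.

*Step 2: estimates for $T$.* Put

$$b_i=\beta a_i,\quad T_i=b_ic(W_i),\quad\tau_i=\min\{b_i,1\},\quad h_i=\min\{1,b_i^{-1/2}\},\quad D=\sum\tau_i^2$$

We have $b_ih_i^2=\tau_i$, and the bounds on $c$ give

$$h_i/e\le\int_0^\pi e^{-b_ic(t)}dt\le\pi h_i$$

If $b_i\le1$, then $T_i\le\pi^2\tau_i$. If $b_i>1$, then $Ee^{T_i/2}\le(e/h_i)\int_0^\infty e^{-2b_it^2/\pi^2}dt\le C$. In both cases

$$E\exp\{T_i/(2\tau_i)\}\le C \tag{17}$$

Let $W'$ be an independent copy of $W$, with corresponding variables $T_i'$, and define

$$y_i=\tfrac12(T_i-T_i')\,1\{|T_i-T_i'|\le1\}$$

The $y_i$ are independent and symmetric, and $|y_i|\le\min\{1/2,5\tau_i\}$. The density of $W_i$ is at least $1/(e\pi h_i)$ on $[0,h_i]$. So the event $\{h_i/2\le W_i\le h_i,\ W_i'\le h_i/4\}$ has probability at least $1/(8e^2\pi^2)$. On this event $(\pi^{-2}-1/16)\tau_i\le T_i-T_i'\le\tau_i$. Hence, for an absolute constant $c_0>0$,

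$$\mathrm{Var}\,T_i\ge Ey_i^2\ge c_0\tau_i^2 \tag{18}$$

By (17), $\sum E|T_i-ET_i|^3\le CD$. The Berry–Esseen theorem and (18) now give

$$\Pr(x\le T\le x+1)\le C/\sqrt D\quad\text{for all real }x \tag{19}$$

By (17) and Bernstein's inequality for subexponential variables ([17], Theorem 2.8.1),

$$\Pr\big(|T-ET|>C(\sqrt{Dx}+x)\big)\le2e^{-x},\qquad x>0$$

For $x=8L$ the right side is at most $\eta/2$. Each of the events $\{T>0\}$ and $\{T\le0\}$ has probability greater than $\eta/2$, so $|ET|\le C(\sqrt{DL}+L)$. Thus, for an absolute constant $C_1$,

$$\Pr\big(|T|>C_1(\sqrt{DL}+L)\big)\le\eta \tag{20}$$

Let $\Lambda\ge1$ be a large absolute constant, to be fixed in Step 4.

*Step 3: the case $D\le\Lambda^2L$.* By (16) and (20), the event $-2C_1\Lambda L\le T\le0$ has probability at least $1-2\eta$. The denominator in (16) is at most one. Therefore

$$\Phi\ge e^{-2C_1\Lambda L}(\varepsilon^8-2\eta)\ge e^{-CL}$$

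*Step 4: the case $D>\Lambda^2L$.* Put $R=\Lambda L$, so that $L\le R\le\sqrt{DL}$. Let $W^+=W$. Let $W_i^-=W_i'$ if $|T_i-T_i'|\le1$, and $W_i^-=W_i$ otherwise. This condition is symmetric in $W_i$ and $W_i'$, so $W_i^-$ has the law of $W_i$. The coordinates are independent, and hence $W^\sigma\sim P_\beta$ for each fixed $\sigma$. Moreover,

$$\beta(S(W^\sigma)-s)+R=\sigma\cdot y-t,\qquad\text{where }\ t=\sum y_i-T-R$$

Given $W$ and $W'$, put

$$N=2^{-m}\sum_\sigma e^{-|\sigma\cdot y-t|}$$

and consider the law on $\{-1,1\}^m$ proportional to $e^{-|\sigma\cdot y-t|}$. Changing one sign changes this weight by a factor between $1/e$ and $e$, so the law is balanced. Averaging over $\sigma$ and applying Lemma A.1 conditionally, we obtain

$$E\big[\varphi(W)e^{-|T+R|}\big]=E\Big[2^{-m}\sum_\sigma\varphi(W^\sigma)e^{-|\sigma\cdot y-t|}\Big]\ge E\big[N\varphi(W)^4\big] \tag{21}$$

Let $B^2=\sum y_i^2$, which is at most $25D$. Let $\mathcal G$ be the event on which

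$$|T|\le2C_1\sqrt{DL},\qquad\Big|\sum y_i\Big|\le20\sqrt{DL},\qquad B^2\ge c_0D/2$$

The first condition fails with probability at most $\eta$, by (20). The second fails with probability at most $2e^{-8L}$, by Hoeffding's inequality. The third fails with probability at most $e^{-c_0D/8}$, by (18) and Chernoff's bound for independent variables in $[0,1]$. So $\Pr(\mathcal G^c)\le3\eta$ once $c_0\Lambda^2\ge64$.

On $\mathcal G$ we have

$$|t|\le(2C_1+21)\sqrt{DL}\le(2C_1+21)D/\Lambda$$

Thus, for sufficiently large $\Lambda$, both $B\ge21$ and $|t|\le B^2/2$ hold on $\mathcal G$. There we also have $t^2/B^2\le2(2C_1+21)^2L/c_0$. Lemma A.3 then gives $N\ge e^{-CL}/\sqrt D$ on $\mathcal G$, with $C$ independent of $\Lambda$. By Jensen's inequality and (16),

$$E[\varphi(W)^4;\mathcal G]\ge(\varepsilon^8-3\eta)^4=\varepsilon^{32}/16$$

Hence (21) yields

$$E\big[\varphi(W)e^{-|T+R|}\big]\ge e^{-C_2L}/\sqrt D \tag{22}$$

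where the absolute constant $C_2$ does not depend on $\Lambda$.

By (19), the event $|T+R|>R$ contributes at most $Ce^{-\Lambda L}/\sqrt D$ to the left side of (22). Since $L\ge\ln2$, we can fix $\Lambda$ so large that this is at most half of the right side. On the complementary event $-2R\le T\le0$. The numerator in (16) is therefore at least

$$\frac{e^{-(2\Lambda+C_2)L}}{2\sqrt D}$$

By (19), the denominator in (16) is at most $C/\sqrt D$. The factors $\sqrt D$ cancel, and $\Phi\ge e^{-CL}$. This proves the lemma for finite $m$, with an absolute exponent $\kappa_0$.

*Step 5: the case $m=\infty$.* Let $S_j(w)=\sum_{i\le j}a_ic(|w_i|)$ for $w\in\mathbb T^\infty$, and let $s=r(v)^2$. If $A$ depends on finitely many coordinates, then for all large $j$ the finite-dimensional result gives

$$(\lambda\times\lambda)\{(x,w):x\in A,\ x+w\in A,\ S_j(w)\le s\}\ge(\lambda(A)/2)^{\kappa_0}\,\lambda\{S_j\le s\}$$

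The sets $\{S_j\le s\}$ decrease to $N_v(0)$, so letting $j\to\infty$ gives (4) for $A$. Every Borel set can be approximated in measure by such sets. Replacing $A$ by $A'$ changes the left side of (4) by at most $2\lambda(A\triangle A')$. Hence (4) holds for all Borel sets. ∎
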